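# Sharp Minimax Prediction in Polynomial Time for Sparse Regression with Moderately Collinear Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Prediction bounds for the Lasso have order $\kappa\sigma^2s\log p/n$, where the inverse squared compatibility constant $\kappa$ measures collinearity. We show that marginal learning, followed by a local form of regularization, can remove the factor $\kappa$ in polynomial time. Let the predictors be Gaussian with an unknown correlation matrix $\Sigma$, let $s$ and $\sigma$ be given, and fix $\epsilon>0$. If $\kappa\log(n\Lambda_{\max}(\Sigma))=o(\log p)$ and $\kappa^2s^2\log p=o(n)$, the error of our estimator is at most $(2+\epsilon)\sigma^2s\log p/n$ with probability tending to one. In ultra-high dimensions this allows $\kappa$ to be a power of $n$. Suppose instead that $\Sigma$ is known, with condition number $K$ and largest variance inflation factor $v$. Let $L=\log(p/s)\to\infty$, and assume that $v\log(KL)$ or $\sqrt v\log(sKL)$ is $o(L)$. Then a second estimator has error at most $2sL\{\sigma^2+\epsilon\operatorname{var}(Y_1)\}/(n-2sL)$ as soon as $\liminf n/(2sL)>1$. The constant 2 cannot be lowered for any of these matrices.

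**Keywords** Collinearity • Lasso • Marginal learning • Minimax prediction • Retention • Screening

## 1 Introduction

In a linear model with $n$ observations, $p$ predictors and $s$ signals, best subset selection predicts with error of order $\sigma^2s\log p/n$, whatever the correlations among the predictors [7, 21]. The corresponding bound for the Lasso is larger by a factor $\kappa$ that measures collinearity [3]. This factor is present in the bias of the Lasso and is not an artifact of the analysis [2].

Several results suggest that the factor is the price of efficient computation. Under complexity assumptions, Zhang, Wainwright and Jordan [24] constructed designs on which efficient $s$-sparse estimators must pay for a small restricted eigenvalue. Lin, Mirrokni and Woodruff [16] proved a related barrier for sparse least squares. The method of Kelner et al. [13] uses a known covariance matrix to handle a few outlying eigenvalues, but it is linear in the condition number of the others. To our knowledge, the sharp value $2\sigma^2s\log(p/s)/n$ has been attained efficiently only for designs that are nearly isometric on sparse vectors [2, 8, 20].

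The screening literature offers a different resource. Fan and Lv [5] assume that the largest eigenvalue of the correlation matrix is polynomial in $n$, while $\log p$ may be a power of $n$. Weng, Feng and Qiao [23] use marginal information to retain variables. Feng and Yu [6] combine screening and retention in their regularization after marginal learning (RAM), with the aim of making regularization less sensitive to correlation. Their theory still needs conditions of irrepresentable type. This leaves open how much of the cost of correlation marginal learning can remove.

We show that, for prediction and within explicit ranges of collinearity, it removes the whole first-order cost. There are three contributions.

First, we give an algorithm for which the cost of collinearity is added to $\log p$ instead of multiplying it. The result holds for deterministic designs in which each predictor has few strong correlations (Theorem 1). For Gaussian predictors with unknown correlation matrix $\Sigma$, it yields the constant 2 (Theorem 2). In the scaling of [6], let
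$$\log p\asymp n^{a_1},\quad s=O(n^{a_2}),\quad \kappa=O(n^{a_3}),\quad \Lambda_{\max}(\Sigma)=n^{O(1)}.$$
It then suffices that $a_3<a_1$ and $a_1+2a_2+2a_3<1$. The gain over the Lasso bound is the polynomial factor $\kappa$. No irrepresentable, marginal signal or minimum signal condition is imposed.

Second, suppose $\Sigma$ is known and satisfies the variance inflation condition in the abstract. Then any sample size exceeding $2s\log(p/s)$ by a fixed factor suffices (Theorem 3). This is the familiar sample size for independent predictors. The result covers every bounded condition number and every $s=o(p)$.

Third, we prove a lower bound with the constant 2 for each individual $\Sigma$ satisfying $\log\Lambda_{\max}(\Sigma)=o(\log(p/s))$ (Theorem 4).

Section 2 gives the model and background. Section 3 describes the algorithms, Sect. 4 states the theory, and Sect. 5 discusses its limits. Proofs are in the appendix.

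## 2 Model Setup and Existing Methods

### 2.1 Model Setup and Notations

We observe
$$Y=X\beta+\sigma z,\qquad z\sim N(0,I_n).\tag{1}$$
The rows of $X$ are i.i.d. $N(0,\Sigma)$ and independent of $z$, and $\Sigma$ has unit diagonal. The support $S$ of $\beta$ has at most $s$ elements, where $s\ge1$ is given. The loss is $\|\hat\beta-\beta\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^T\Sigma u$. All quantities may depend on $n$.

Put $L=\log(p/s)$. When $\Sigma$ is invertible, put
$$K=\Lambda_{\max}(\Sigma)/\Lambda_{\min}(\Sigma),\qquad \omega_j^2=(\Sigma^{-1})_{jj},\qquad v=\max_j\omega_j^2 .$$
The $\omega_j^2\ge1$ are the variance inflation factors. Each of $v$, $\Lambda_{\max}$ and $1/\Lambda_{\min}$ is at most $K$.

The algorithms are stated for the normalized model
$$y=A\beta+z,\qquad z\sim N(0,I),\tag{2}$$
where $A$ is deterministic and its $p$ columns $a_j$ satisfy $\|a_j\|\le1$. We write $P_W$ for the projection onto the span of $\{a_j:j\in W\}$. The restriction $u_W$ of a vector is padded with zeros when needed. Polynomial time refers to real arithmetic and to both $n$ and $p$.

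### 2.2 Regularization Techniques

Let $\Sigma$ consist of $2\times2$ blocks with correlation $1-1/\kappa$, and let the signals fill $s/2$ blocks with large coefficients of opposite signs. The population Lasso with penalty $\lambda$ then has squared bias $\kappa s\lambda^2$. To suppress $p$ noise variables, one takes $\lambda^2\asymp\sigma^2\log p/n$, which produces the product $\kappa\log p$. The product arises because one penalty must both separate correlated variables and guard against all $p$ candidates.

### 2.3 Screening and Correlation Graphs

Since $\sum_k\Sigma_{jk}^2\le\Lambda_{\max}$, a predictor has absolute correlation above $\eta$ with at most $\Lambda_{\max}/\eta^2$ others. In the setting of [5], with $\eta\ge n^{-1/2}$, this number is polynomial in $n$. Choosing among correlated variables should therefore cost only $\log n$.

Graphlet screening [12] exploits a sparse correlation graph by searching its small connected subgraphs. Its theory uses random supports, whose components are small. Here the support is arbitrary and may form one large component, and no subgraphs are enumerated.

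## 3 Local Regularization After Marginal Learning

### 3.1 Algorithm

In model (2), let $\Gamma=A^TA$. Given $\eta>0$, let $\tilde\Gamma$ be $\Gamma$ with every off-diagonal entry of magnitude at most $\eta$ set to zero. The remaining off-diagonal entries define a graph $G$. Two variables are *linked* if their distance in $G$ is at most two. The *clusters* of a set are its connected components under linking.

The local RAM (LRAM) algorithm has parameters $\eta$, $\lambda_*$ and $\epsilon\in(0,1]$. Start from $b^0=0$. Let $k\ge0$ be the least integer with $2^k\lambda_*\ge\|y\|$. Perform the following steps for $\lambda=2^k\lambda_*,\dots,2\lambda_*,\lambda_*$.

**Step 0 (Marginal Learning)** *Compute $g=A^T(y-Ab^0)$.*

**Step 1 (Local Regularization)** *Define*
$$F(b)=g^T(b-b^0)-\tfrac12(b-b^0)^T\tilde\Gamma(b-b^0)-\lambda\|b\|_1+\lambda\|b^0\|_1.$$
*Start at $b=b^0$. While changing one coordinate by $\pm\lambda/4$ increases $F$ by at least $\lambda^2/32$, make such a move. Make at most $p/\eta$ moves.*

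**Step 2 (Retain Strong Clusters)** *For each cluster $C$ of $\operatorname{supp}(b)$, set $b_C=0$ unless $\|Ab_C\|^2>(2+\epsilon)\log p$. Use the result as the next $b^0$.*

The last result is the estimator $\hat\beta$.

### 3.2 Connections to RAM and Stagewise Fitting

Like RAM, the algorithm uses marginal statistics to admit variables, regularizes, and then removes falsely admitted ones. The difference is that $\lambda_*$ is far below $\sqrt{\log p}$. Step 1 may therefore admit more than $n$ noise variables. It can do so because $\tilde\Gamma$ lets distant clusters be fitted separately. The quantity $\log p$ enters only through a keep-or-delete decision, which does not shrink the retained coefficients.

The moves in Step 1 are those of the stagewise Lasso [25]. The analysis counts connected sets as in [9, 12].

### 3.3 From LRAM to Whitened RAM

Now let $A=\Sigma^{1/2}$ be invertible and $\epsilon\in(0,1/2]$. Draw $z'\sim N(0,I)$ and split the observation as in [15]:
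$$y_1=y+\sqrt{(1-\epsilon)/\epsilon}\,z',\qquad y_2=y-\sqrt{\epsilon/(1-\epsilon)}\,z'.$$
These are independent, with noise variances $\sigma_1^2=1/\epsilon$ and $\sigma_2^2=1/(1-\epsilon)$. Put $\tilde\gamma^2=256\log(KL)$ and $\gamma^2=2L+\tilde\gamma^2$. The whitened RAM (WRAM) algorithm uses the three-way partition of [6].

**Step 0 (Partition)** *Let $b=A^{-1}y_1$. Define the retention set $\mathcal R=\{j:|b_j|>\sigma_1\omega_j\gamma\}$ and the noise set $\mathcal N=\{j:|b_j|\le\sigma_1\omega_j\tilde\gamma\}$. The other variables are undetermined. Put $T=\mathcal N^c$.*

**Step 1 (Whiten the Survivors)** *Let $U=A_T\Sigma_{TT}^{-1/2}$ and*
$$\hat\mu_1=Ab_{\mathcal R}+U\operatorname{soft}\{U^T(y_2-Ab_{\mathcal R})\},$$
*where* $\operatorname{soft}$ *is soft thresholding at $\sigma_2\gamma$.*

**Step 2 (Retrieve Discarded Signals)** *Let $Q=I-UU^T$. Regress $Qy_2$ on $QA$, and call the fitted vector $\hat\mu_2$. Use the Lasso under Condition 6(a) below and LRAM under Condition 6(b), tuned as in the appendix.*

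The estimator is $\hat\beta=A^{-1}(\hat\mu_1+\hat\mu_2)$.

Thresholding of least squares or debiased coefficients appears in [10, 18], and decorrelation before selection in [11, 17, 26]. Whitening all the predictors can destroy sparsity. We prove that whitening only the survivors nearly preserves it, for every support.

## 4 Asymptotic Analysis

### 4.1 An Additive Bound for LRAM

Consider model (2) with $p\ge2$. Let $\kappa\ge1$, and let $C_0$ be a sufficiently large absolute constant.

**Condition 1** *All degrees in $G$ are at most $d$, where $d\ge2$.*

**Condition 2** *Either $\|u_S\|_1\le\sqrt{\kappa s}\,\|Au\|$ whenever $\|u_{S^c}\|_1\le7\|u_S\|_1$, or $\|\beta\|_1\le\kappa s\lambda_*$.*

**Condition 3** *$\eta\kappa s\le1/C_0$ and $\lambda_*^2\ge C_0(\log d+\eta s\log p+1/\epsilon)$.*

**Theorem 1** *Under Conditions 1–3, with probability at least $1-e^{-c\lambda_*^2}$ for an absolute constant $c>0$, LRAM satisfies*
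$$\|A(\hat\beta-\beta)\|\le\sqrt{(2+\epsilon)|S|\log p}+6\lambda_*\sqrt{\kappa s}.\tag{3}$$
*On the same event, $\|\hat\beta\|_0\le201\kappa s$ and $\|\hat\beta-\beta\|_1\le114s\sqrt{\kappa(\log p+\kappa\lambda_*^2)}$.*

The first alternative in Condition 2 is the usual compatibility condition. Correlations along the edges of $G$ need not be small. If $\eta s\log p=O(\log d)$ and $\epsilon$ is fixed, the least admissible $\lambda_*$ gives squared error $O\{s(\log p+\kappa\log d)\}$. The running time is polynomial in the dimensions, $1/\eta$ and $\log(2+\|y\|)$.

### 4.2 Unknown Correlation Matrix

In model (1), $\Sigma$ may now be unknown and singular, and $\sigma>0$ is given.

**Condition 4** *For some $\kappa\ge1$, $\|u_S\|_1\le\sqrt{\kappa s}\,\|u\|_\Sigma$ whenever $\|u_{S^c}\|_1\le7\|u_S\|_1$.*

**Condition 5** *$\kappa\log(n\Lambda_{\max}(\Sigma))=o(\log p)$ and $\kappa^2s^2\log p=o(n)$.*

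**Theorem 2** *Fix $\epsilon\in(0,1]$. Under Conditions 4 and 5, LRAM can be tuned from $X,s,\sigma,\epsilon$ alone so that*
$$\operatorname{pr}\Big\{\|\hat\beta-\beta\|_\Sigma^2\le(2+2\epsilon)\frac{\sigma^2s\log p}{n}\Big\}\to1.$$

The sizes and signs of the coefficients are unrestricted. For bounded $\kappa$, the second part of Condition 5 follows from the scaling $a_1+2a_2<1$ of [6].

### 4.3 Known Correlation Matrix

**Condition 6** *$\Sigma$ is known and invertible, $L\to\infty$, and either* (a) *$v\log(KL)=o(L)$ or* (b) *$\sqrt v\,\log(sKL)=o(L)$.*

Part (a) applies also when $p$ is polynomial in $n$. When $s$, $K$ and $L$ are polynomial in $n$, part (b) allows $v=o\{(\log p/\log n)^2\}$.

**Proposition 1** *Fix $\epsilon\in(0,1/2]$. In model (2) with $A=\Sigma^{1/2}$, under Condition 6, WRAM satisfies $\|\hat\beta-\beta\|_\Sigma^2\le(2+7\epsilon)sL$ with probability tending to one, uniformly over $s$-sparse $\beta$.*

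In model (1), we apply WRAM a bounded number of times to the marginal covariances between the predictors and a working residual.

**Theorem 3** *In model (1), assume Condition 6, $\operatorname{var}(Y_1)>0$ and $\liminf n/(2sL)>1$. Fix $\epsilon>0$ and put*
$$\tau^2=\frac{\sigma^2+\epsilon\operatorname{var}(Y_1)}{n-2sL}.$$
*There is a randomized polynomial-time procedure, not using $\sigma$, for which*
$$\operatorname{pr}\big\{\|\hat\beta-\beta\|_\Sigma^2\le2sL\tau^2\big\}\to1.$$
*It also returns a sign vector. This equals $\operatorname{sign}(\beta)$ with probability tending to one if $\min_{j\in S}|\beta_j|/\omega_j\ge\tau(\sqrt{2\log p}+\sqrt{2\log s})$.*

Neither the required sample size nor the error bound involves $v$ or $K$. By comparison, the sample size guaranteeing sign recovery by the Lasso depends on an eigenvalue and an irrepresentability margin [22].

### 4.4 A Lower Bound for Each Correlation Matrix

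**Theorem 4** *In model (1), suppose $\sigma>0$, $L\to\infty$, $L=O(n)$ and $\log\Lambda_{\max}(\Sigma)=o(L)$. For every fixed $\epsilon\in(0,1)$,*
$$\inf_{\hat\beta}\sup_{\|\beta\|_0\le s}\operatorname{pr}\Big\{\|\hat\beta-\beta\|_\Sigma^2\ge(2-\epsilon)\frac{\sigma^2sL}{n}\Big\}\to1.$$
*The estimators may use $\Sigma$ and $\sigma$. The supremum may be restricted to $\|\beta\|_\Sigma^2\le2\sigma^2sL/n$.*

Condition 5 implies $L\sim\log p$. Hence LRAM attains the minimax constant, up to an arbitrarily small $\epsilon$, when Conditions 4 and 5 hold for all supports. The procedure of Theorem 3 does so when $sL=o(n)$ and $\operatorname{var}(Y_1)=O(\sigma^2)$.

## 5 Discussion

Locating a group of correlated variables and resolving the variables within it are different tasks. Giving them different thresholds makes collinearity a lower-order cost, in the ranges of Conditions 5 and 6.

We do not show that these ranges are the largest possible, or that Theorem 3 is optimal when $sL/n$ stays away from zero. The estimator in Theorem 3 need not be sparse. For unknown $\Sigma$, the low-degree evidence in [14] suggests that a sample size quadratic in $s$ cannot always be avoided. The absolute constants in our proofs are large, and we have not studied finite-sample performance numerically.

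## Appendix

We use the following standard facts.

- For $\zeta\sim N(0,1)$ and $x\ge0$, $\operatorname{pr}(|\zeta|>x)\le e^{-x^2/2}$.
- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$.
- A centered Gaussian vector satisfies $\operatorname{pr}(\max_j|\zeta_j|\le x)\ge\prod_j\operatorname{pr}(|\zeta_j|\le x)$ [19].
- A continuous martingale started at zero, with quadratic variation at most one, reaches $\pm x$ with probability at most $2e^{-x^2/2}$.

### Proof of Theorem 1

Put $q(u)=\sum_j\min(|u_j|,|\beta_j|)$. Either alternative in Condition 2 gives, for all $u$ and all $\lambda\ge\lambda_*$,
$$q(u)\le\sqrt{\kappa s}\,\|Au\|+\|u\|_1/8+\kappa s\lambda.\tag{4}$$

**Step I: The noise event.** Say that $W$ is *rooted at* $R$ if $R\subset W$ and every cluster of $W$ meets $R$. Each variable has at most $d^2$ links. A breadth-first search from $R$ encodes a rooted set of size $m$ by choosing $m-|R|$ of $md^2$ link positions. So at most $(ed^2)^m$ sets of size $m$ are rooted at a given $R$.

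For $|W|=m$, with probability at least $1-e^{-x}$,
$$\|P_Wz\|^2\le(\sqrt m+\sqrt{2x})^2\le3m/\epsilon+(2+\epsilon)x.$$
Take $x=m\{\log(ed^2)+\lambda_*^2/768\}$, and add $\log p$ when the root involves a free index $k$. By a union bound and Condition 3, with probability at least $1-e^{-c\lambda_*^2}$,
$$\|P_Wz\|^2\le\lambda_*^2|W|/96\quad\text{for all $W$ rooted at }S,\tag{5}$$
$$\|P_Wz\|^2\le(2+\epsilon)\log p+\lambda_*^2|W|/96\quad\text{for all $k$ and all $W$ rooted at $\{k\}$ or }S\cup\{k\}.\tag{6}$$
The rest of the proof is deterministic on this event.

At level $\lambda$, put $M=s\log p+\kappa s\lambda^2$. Condition 3 gives $\eta M/\lambda^2\le2/C_0$. Write $\Delta^0=b^0-\beta$ and $B=S\cup\operatorname{supp}(b^0)$. We prove by induction over the levels that
$$B\text{ is rooted at }S,\qquad\|A\Delta^0\|^2+\lambda\|\Delta^0\|_1\le C_1M,\quad C_1=750.\tag{7}$$
At the first level, $\|A\beta\|\le\|y\|+\|P_Sz\|\le2\lambda\sqrt s$. Then (4) with $u=\beta$ gives $\|\beta\|_1\le4\kappa s\lambda$, so (7) holds.

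All iterates at level $\lambda$ lie in $(\lambda/4)\mathbb Z^p$. In particular, $|B|\le s+4\|\Delta^0\|_1/\lambda$.

**Step II: The number of local moves.** The matrix $\tilde\Gamma$ need not be positive semidefinite, so we first show that the iterates cannot run away.

At any time in Step 1, consider the union of $B$ and the coordinates moved so far. Let $W_0$ be the union of its clusters that meet $S$, so that $B\subset W_0$. Call $W_0$ and each remaining cluster a *piece*. We claim that no piece ever contains more than
$$N_*=\lfloor256C_1M/\lambda^2\rfloor+1$$
moves. For large $C_0$ we have $\eta N_*\le1/8$.

Assume the claim holds just before a move at $k$. Consider $W_0$ and all pieces that contain $k$ or are linked to it. If these contain fewer than $N_*$ moves in total, the claim persists. Otherwise, start with $W_0$ and add these pieces one at a time, until their union $W$ contains $N\in[N_*,2N_*]$ moves. The set $W\cup\{k\}$ is rooted at $S\cup\{k\}$ and has at most $|B|+N+1$ elements.

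Let $u=(b-b^0)_W$, $\Delta'=\Delta^0+u$ and $P=P_{W\cup\{k\}}$. No edge joins different pieces, so $F$ is additive over them. Hence $F(b^0+u)\ge N\lambda^2/32$.

For an upper bound, first note that
$$g^Tu-\tfrac12\|Au\|^2=\tfrac12\|Pz-A\Delta^0\|^2-\tfrac12\|Pz-A\Delta'\|^2\le\tfrac32\|Pz\|^2+\|A\Delta^0\|^2-\tfrac14\|A\Delta'\|^2.$$
Next, $\|\beta\|_1-\|\beta+\Delta'\|_1\le2q(\Delta')-\|\Delta'\|_1$, so (4) gives
$$\lambda\|b^0\|_1-\lambda\|b^0+u\|_1\le\lambda\|\Delta^0\|_1+\tfrac14\|A\Delta'\|^2+6\kappa s\lambda^2.$$
Replacing $\Gamma$ by $\tilde\Gamma$ changes the objective by at most $\eta\|u\|_1^2/2\le\eta\lambda^2N^2/32$. Combining these bounds with (6) and (7) yields
$$N\lambda^2(1-2\eta N)/64\le2C_1M.$$
Since $\eta N\le1/4$, this contradicts $N\ge N_*$. The claim follows.

There are thus at most $pN_*<p/\eta$ moves, and Step 1 ends with no admissible move. For $\nabla=g-\tilde\Gamma(b-b^0)$, using $\Gamma_{jj}\le1$, this implies
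$$|\nabla_j|\le5\lambda/4\ \text{ for all }j,\qquad\operatorname{sign}(b_j)\nabla_j\ge3\lambda/4\ \text{ if }b_j\ne0.\tag{8}$$

**Step III: The fit before deletion.** Call a cluster of $\operatorname{supp}(b)$ a *signal cluster* if its distance from $S$ in $G$ is at most one, and a *noise cluster* otherwise. Two clusters cannot both lie within distance one of the same variable. So there are at most $|S|$ signal clusters.

Let $V$ be either one noise cluster, or the union of $S$ and all signal clusters. Put $\Delta=(b-\beta)_V$. No edge joins $V$ to the rest of $S\cup\operatorname{supp}(b)$. Therefore, for $j\in V$,
$$\nabla_j=a_j^T(z-A\Delta)+\{(\Gamma-\tilde\Gamma)(\Delta-\Delta^0)\}_j.$$
The set $V$ lies in one piece. By Step II, the last term is at most $\eta(2\|\Delta^0\|_1+\lambda N_*/4)\le\lambda/4$ in magnitude, for large $C_0$.

If $b_j\Delta_j\le0$, then $|\Delta_j|\le|\beta_j|$. Thus (8) gives, for every $j\in V$,
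$$\Delta_j\,a_j^T(z-A\Delta)\ge\tfrac\lambda2|\Delta_j|-2\lambda\min(|\Delta_j|,|\beta_j|).$$
Summing over $j$ and using $2z^TA\Delta\le\|P_Vz\|^2+\|A\Delta\|^2$, we obtain
$$\|A\Delta\|^2+\lambda\|\Delta\|_1\le\|P_Vz\|^2+4\lambda q(\Delta).\tag{9}$$

For a noise cluster, $\Delta=b_V$, $q(\Delta)=0$ and $\|\Delta\|_1\ge\lambda|V|/4$. By (6) and (9), $\|Ab_V\|^2\le(2+\epsilon)\log p$. Every noise cluster is therefore deleted.

From now on let $V$ be the union of $S$ and the signal clusters. It is rooted at $S$, and $|V|\le s+4\|\Delta\|_1/\lambda$. By (4),
$$4\lambda q(\Delta)\le\tfrac12\|A\Delta\|^2+\tfrac\lambda2\|\Delta\|_1+12\kappa s\lambda^2.$$
Substituting this and (5) into (9) gives
$$\|A\Delta\|\le5\lambda\sqrt{\kappa s},\qquad\|\Delta\|_1\le50\kappa s\lambda,\qquad|V|\le201\kappa s.\tag{10}$$

**Step IV: The cost of deletion.** Let $w$ be the restriction of $b$ to the deleted signal clusters. Then
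$$\|Aw\|^2\le(2+\epsilon)|S|\log p+\eta\|w\|_1^2.$$
Also $\|w\|_1\le\|\Delta\|_1+q(w)$. By (4) and (10), $\|w\|_1\le60\kappa s\lambda+2\sqrt{\kappa s}\,\|Aw\|$. Since $\eta\kappa s\le1/C_0$ and $\eta s\log p\le\lambda^2/C_0$, these two inequalities imply
$$\|Aw\|^2\le(1+16\eta\kappa s)\{(2+\epsilon)|S|\log p+\kappa s\lambda^2/4\}\le(2+\epsilon)|S|\log p+\kappa s\lambda^2.$$

The output $b^+$ of this level satisfies $b^+-\beta=\Delta-w$. Hence
$$\|A(b^+-\beta)\|\le\sqrt{(2+\epsilon)|S|\log p}+6\lambda\sqrt{\kappa s},\qquad\|b^+-\beta\|_1\le114\sqrt{\kappa sM}.$$
In particular, $\|A(b^+-\beta)\|^2+\lambda\|b^+-\beta\|_1\le186M$. The set $S\cup\operatorname{supp}(b^+)$ is rooted at $S$, and halving $\lambda$ divides $M$ by at most four. So (7) holds at the next level. At $\lambda=\lambda_*$, the last display and (10) prove the theorem. □

### Proof of Theorem 2

Let $\eta_0=5\sqrt{\log p/n}$. By Bernstein's inequality, with probability tending to one, all entries of $X^TX/n-\Sigma$ are at most $\eta_0$ in magnitude. Condition on such an $X$. Then
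$$\big|\|Xu\|^2/n-\|u\|_\Sigma^2\big|\le\eta_0\|u\|_1^2\quad\text{for all }u.\tag{11}$$

Apply LRAM to $A=X/\sqrt{n(1+\eta_0)}$ and $y=Y/\sigma$, and undo the scaling at the end. Take $\eta=2\eta_0$. Let $d$ be the larger of $n$ and the maximum degree of $G$, and take the least $\lambda_*$ allowed by Condition 3.

An edge requires $|\Sigma_{jk}|>\eta_0$, so $d\le n\Lambda_{\max}(\Sigma)$. On the cone in Condition 4, $\|u\|_1^2\le64\kappa s\|u\|_\Sigma^2$. Since $\eta\kappa s\to0$, (11) shows that Conditions 2 and 3 eventually hold with $2\kappa$ in place of $\kappa$. Also $\lambda_*\to\infty$, and $\kappa\lambda_*^2=o(\log p)$ by Condition 5.

Theorem 1 now gives
$$\|X(\hat\beta-\beta)\|^2\le(2+\epsilon+o(1))\sigma^2s\log p,\qquad\|\hat\beta-\beta\|_1^2=O(\kappa s^2\sigma^2\log p/n).$$
A second use of (11) finishes the proof. □

### Proof of Proposition 1

Put $\delta=e^{-\tilde\gamma^2/32}=(KL)^{-8}$. Write $b_j=\beta_j+\sigma_1\omega_j\xi_j$. The $\xi_j$ are standard normal, and their correlation matrix has norm at most $K$. Condition 6 gives $\gamma^2\sim2L$, and $pe^{-\gamma^2/2}\le\delta s$. All stochastic orders below are uniform in $\beta$.

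**Step I: An exploration of the noise.** Reveal $\xi_j$ for $j\in S$. Then, while some unrevealed coordinate has conditional mean exceeding $\tilde\gamma/2$ in magnitude, reveal the first such coordinate. Let $S'$ be the final revealed set, and let $\mathcal F$ be the revealed information.

Each choice depends only on earlier values, so the usual Gaussian conditioning formulas apply. Thus
$$\operatorname{pr}(j\in T\mid\mathcal F)\le e^{-\tilde\gamma^2/8}\le\delta\qquad(j\notin S').\tag{12}$$

To bound $|S'|$, write $\xi_j=r_j^T\zeta$, where $\zeta$ is standard Gaussian and the unit vectors $r_j$ satisfy $\sum_jr_jr_j^T\preceq KI$. Let $f_1,f_2,\dots$ be the Gram–Schmidt vectors of the revealed $r_j$, in order. The innovations $f_i^T\zeta$ are independent standard normals. Realize them as the unit-time increments of a Brownian motion.

The conditional mean of $\xi_j$ then extends to a continuous martingale, stopped at time $|S'|$. Its quadratic variation is $V_j=\sum_{i\le|S'|}(r_j^Tf_i)^2\le1$, and $\sum_jV_j\le K|S'|$.

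For $j$ to enter $S'\setminus S$, this martingale must first reach $\pm1$. By Doob's inequality, this has probability at most $EV_j$. It must then move at least $\tilde\gamma/2-1\ge\tilde\gamma/4$ further, which has conditional probability at most $2\delta$. Therefore $E|S'\setminus S|\le2\delta K\,E|S'|$, and
$$|S'|\le(1+o_P(1))s.\tag{13}$$

**Step II: Whitening preserves sparsity.** Let $\theta=\beta-b_{\mathcal R}$. For $j\in S$, we have $|\theta_j|\le\sigma_1\omega_j(\gamma+|\xi_j|)$. So $\theta_S$ is $\mathcal F$-measurable and $\|\theta_S\|^2=O_P(KsL)$. For $j\notin S$, we have $|\theta_j|=\sigma_1\omega_j|\xi_j|1\{|\xi_j|>\gamma\}$. So
$$E\|A\theta_{S^c}\|^2\le\sigma_1^2K^2(\gamma^2+2)\delta s=o(s).$$

Put $T_1=T\cap S'$, $T_2=T\setminus S'$ and $h=\Sigma\theta_S$. Then
$$U^TA\theta_S=\Sigma_{TT}^{-1/2}h_T=\frac2\pi\int_0^\infty(\Sigma_{TT}+x^2I)^{-1}h_T\,dx.$$
Let $w_x=(\Sigma_{T_1T_1}+x^2I)^{-1}h_{T_1}$, padded with zeros. Direct multiplication gives
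$$(\Sigma_{TT}+x^2I)^{-1}h_T-w_x=(\Sigma_{TT}+x^2I)^{-1}(h-\Sigma w_x)_{T_2}.$$
The vector $h-\Sigma w_x$ is $\mathcal F$-measurable and has norm at most $2K\|h\|$. By (12), the conditional root mean square norm of the right side is at most $2K\sqrt\delta\,\|h\|/(\Lambda_{\min}+x^2)$. After integration, this bound becomes at most $2\sqrt\delta K^2\|\theta_S\|=o_P(\sqrt s)$.

Thus $U^TA\theta$ is within $o_P(\sqrt s)$ of a vector supported on $T_1$.

**Step III: The error on the survivors.** Given $y_1$, Step 1 thresholds $U^TA\theta+\sigma_2\zeta'$, where $\zeta'$ is standard Gaussian. The error map $m\mapsto\operatorname{soft}(m+\sigma_2\zeta')-m$ is 1-Lipschitz.

If $m$ is supported on $T_1$, the coordinates of this error are at most $\sigma_2(\gamma+|\zeta'_j|)$ on $T_1$, and $\sigma_2(|\zeta'_j|-\gamma)_+$ elsewhere. Since $E(|\zeta'_j|-\gamma)_+^2\le2e^{-\gamma^2/2}$, Step II gives
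$$\|\hat\mu_1-UU^TA\beta\|\le\sigma_2\gamma\sqrt{|T_1|}+O_P(\sqrt s).\tag{14}$$

**Step IV: The error on the complement.** We have $QA\beta=QA\beta_{\mathcal N}$. Since $|\beta_j|\le\sigma_1\omega_j(\tilde\gamma+|\xi_j|)$ on $\mathcal N$, with probability tending to one,
$$\|\beta_{\mathcal N}\|_1\le2\sigma_1\sqrt v\,\tilde\gamma s.\tag{15}$$
Condition on such a $y_1$.

Under (a), minimize $\frac12\|Qy_2-QAu\|^2+\sigma_2\gamma\|u\|_1$. Let $\mathcal P=\{x:\|A^TQx\|_\infty\le\gamma\}$. If the standardized noise lies in $\mathcal P$, comparison with $u=\beta_{\mathcal N}$ bounds the squared error of the fit by $4\sigma_2\gamma\|\beta_{\mathcal N}\|_1=o(sL)$.

By Šidák's inequality, $\mathcal P$ has Gaussian measure at least $(1-e^{-\gamma^2/2})^p\ge e^{-2s}$. By concentration, the noise is within $O_P(\sqrt s)$ of $\mathcal P$. The Lasso fit is the response minus its projection onto a convex set, so it is 1-Lipschitz. Hence $\|\hat\mu_2-QA\beta\|=o_P(\sqrt{sL})$.

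Under (b), apply LRAM to $Qy_2/\sigma_2$ and $QA$ in the range of $Q$, and multiply the fit by $\sigma_2$. Take
$$\kappa=2\sigma_1\sqrt v,\quad\eta=(C_0\kappa s\log p)^{-1},\quad d=\lceil K/\eta^2\rceil,\quad\lambda_*^2=\tilde\gamma^2+C_0(\log d+1+1/\epsilon).$$
The Gram matrix has norm at most $K$ and diagonal at most one, which gives Condition 1. Condition 2 follows from (15), and Condition 3 holds by construction. Moreover $\kappa\lambda_*^2=o(L)$ and $\log p\sim L$, so Theorem 1 applies with a negligible second term.

In both cases,
$$\|\hat\mu_2-QA\beta\|\le\sigma_2\sqrt{(2+\epsilon)|S\setminus T|L}+o_P(\sqrt{sL}).\tag{16}$$
The errors in (14) and (16) are orthogonal, and $|T_1|+|S\setminus T|\le|S'|$. By (13), the loss is at most $\{(2+\epsilon)/(1-\epsilon)+o_P(1)\}sL$. Finally, $(2+\epsilon)/(1-\epsilon)\le2+6\epsilon$. □

### Proof of Theorem 3

The link between denoising risk and sample size follows [4]. The orthogonalization and conditioning argument is adapted from Barron and Cho [1].

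**Step I: The procedure.** Fix a small $\nu>0$, chosen in Step IV. Put $r=\sqrt{1-\nu}$ and $c_k=r^{k-1}\sqrt\nu$, and fix $k_0$ with $r^{2k_0}\le\nu$. Tune WRAM so that the bound in Proposition 1 is $H=2(1+\nu)sL$.

Append $k_0$ artificial standard Gaussian columns to $X\Sigma^{-1/2}$. For the analysis only, append $z$ as a last column. Keep $n_1=\lceil(1-\nu)n\rceil$ rows, and call this matrix $W$ and its response $Y$. Divide the other rows into $k_0$ batches of nearly equal size. With $\rho^2=\operatorname{var}(Y_1)$, the matrix $W$ is standard Gaussian and
$$Y=\rho W\theta,\qquad\theta=(\Sigma^{1/2}\beta,0,\sigma)/\rho,\qquad\|\theta\|=1.$$

Round $k=0,1,\dots$ starts with orthonormal vectors $q_1,\dots,q_k$ whose last coordinates are zero.

1. Let $g_0,\dots,g_k$ be the Gram–Schmidt vectors of $Y,Wq_1,\dots,Wq_k$. Put $h_0=g_0$, $h_k=rh_{k-1}-\sqrt\nu\,g_k$ and $m_k=\sum_{i\le k}c_iq_i$.
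2. Draw a fresh standard Gaussian vector $\zeta_k$ and form
$$y^{(k)}=(1+\nu)^{-1/2}\big\{(W^Th_k+\sqrt{n_1}\,r^{-k}m_k)_{1:p}+\sqrt\nu\,\zeta_k\big\}.$$
Apply WRAM to $y^{(k)}$, and divide its output by $x_k=r^{-k}\sqrt{n_1/(1+\nu)}$. Call the result $\hat\beta^{(k)}$, and put $\mu_k=(\Sigma^{1/2}\hat\beta^{(k)},0,0)$.
3. Stop if $k=k_0$ or $\mu_k\in\operatorname{span}(q_1,\dots,q_k)$. Otherwise let $q$ be the normalized component of $\mu_k$ orthogonal to that span. On a new batch $(W',Y')$, compute the sample correlation $\hat c$ of $W'q$ and $Y'$. Stop if $|\hat c|<c_{k+1}$. Otherwise set
$$q_{k+1}=(c_{k+1}/\hat c)\,q+(1-c_{k+1}^2/\hat c^2)^{1/2}e_{p+k+1},$$
where $e_{p+k+1}$ is the coordinate vector of an unused artificial column.

At the last round, return $\hat\beta=\|Y\|\hat\beta^{(k)}/\sqrt{n_1}$. For the signs, threshold coordinate $j$ of $\Sigma^{-1/2}y^{(k)}$ at $\omega_j\sqrt{2\log p}$.

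**Step II: The law of the working response.** Statements about round $k$ are made on the event that it is reached. Orders of vectors refer to their Euclidean norms.

Since $\hat c=q^T\theta+O_P(n^{-1/2})$, we have $q_i^T\theta=c_i+O_P(n^{-1/2})$. Put $d_k=r^{-k}(\theta-m_k)$. Up to $O_P(n^{-1/2})$, it is a unit vector orthogonal to $q_1,\dots,q_k$, and $q_k^Td_{k-1}=\sqrt\nu$.

Let $f_0,f_1,\dots$ be the Gram–Schmidt vectors of $\theta,q_1,q_2,\dots$. They are well defined with probability tending to one, and
$$f_k=(q_k-\sqrt\nu\,d_{k-1})/r+O_P(n^{-1/2}),\qquad rd_{k-1}-\sqrt\nu f_k=d_k+O_P(n^{-1/2}).\tag{17}$$

Reveal $Wf_0,W^Tg_0,Wf_1,W^Tg_1,\dots$ in this order. Each direction is determined by earlier information and by variables independent of $W$. So the block of $W$ between the orthogonal complements of the revealed directions remains standard Gaussian.

In particular, the component of $Wf_k$ orthogonal to $g_0,\dots,g_{k-1}$ has direction $g_k$, and its length is distributed as $\chi_{n_1-k}$. Thus $W^Tg_k$ has component $\sqrt{n_1}+O_P(1)$ along $f_k$, and component zero along $f_i$ for $i<k$. It is a fresh standard Gaussian vector on the orthogonal complement of $f_0,\dots,f_k$.

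Filling in these $k+1$ directions with independent normals gives $W^Tg_k=\sqrt{n_1}f_k+Z_k+O_P(1)$, with independent standard Gaussian vectors $Z_k$. By (17) and $r^2+\nu=1$,
$$W^Th_k=\sqrt{n_1}\,d_k+\bar Z_k+R_k,\qquad\bar Z_k\sim N(0,I),\quad\|R_k\|=O_P(1).$$
If $R_k$ were zero, $y^{(k)}$ would follow model (2) with coefficient vector $\beta/\tau_k$, where $\tau_k=\rho/x_k$ is deterministic.

**Step III: Removing the remainder.** Condition on $(\bar Z_k,R_k)$ with $\|R_k\|\le D$. Removing $R_k$ amounts to shifting the independent vector $\sqrt\nu\zeta_k$. By the Cauchy–Schwarz inequality for the Gaussian likelihood ratio, an event of conditional probability $\alpha$ without $R_k$ has conditional probability at most $e^{D^2/(2\nu)}\sqrt\alpha$ with it.

Average this bound using Jensen's inequality, and let $n$ and then $D$ tend to infinity. Failure probabilities that vanish in model (2) therefore also vanish here. By Proposition 1, with probability tending to one,
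$$\|\hat\beta^{(k)}-\beta/\rho\|_\Sigma^2\le H/x_k^2\quad\text{in every round reached}.\tag{18}$$

**Step IV: The last round.** If the procedure stops at $k<k_0$, the stopping rule and (18) give
$$r^{2k+2}-o_P(1)\le\operatorname{dist}^2\{\theta,\operatorname{span}(q_1,\dots,q_k,\mu_k)\}\le\|\theta-\mu_k\|^2\le\sigma^2/\rho^2+H/x_k^2.$$
Rearranging yields
$$\tau_k^2\le\frac{\sigma^2+o_P(\rho^2)}{r^2n_1/(1+\nu)-H}.$$
If instead $k=k_0$, then $\tau_k^2\le\nu(1+\nu)\rho^2/n_1$.

Recall that $\sigma\le\rho$ and $\liminf n/(2sL)>1$. For small enough $\nu$, both cases give, with probability tending to one,
$$\tau_k^2\le\frac{\sigma^2+\epsilon\rho^2/2}{n-2sL}\le(1-c)\tau^2,\qquad c=\frac{\epsilon}{2+2\epsilon}.$$
Since $\|Y\|/\sqrt{n_1}=\rho\{1+O_P(n^{-1/2})\}$ and $H\to\infty$, the loss is at most $(1+o_P(1))H\tau_k^2$. Taking also $\nu<c$ proves the error bound.

For the signs, consider model (2) with coefficient vector $\beta/\tau_k$, for any $k$ with $\tau_k^2\le(1-c)\tau^2$. The standardized coordinates of $\Sigma^{-1/2}y$ have unit variance and means $\beta_j/(\tau_k\omega_j)$. Under the stated signal condition, union bounds over $S^c$ and $S$ show that thresholding recovers all signs with probability tending to one. Step III transfers this to the finitely many rounds. □

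### Proof of Theorem 4

Write $\Lambda=\Lambda_{\max}(\Sigma)$, $m=\lfloor p/s\rfloor$ and $\epsilon'=\epsilon/4$. Put $a^2=2(1-\epsilon')\sigma^2\log m/n$. Take $s$ disjoint blocks of $m$ variables. Independently in each block $i$, choose a uniform location $J_i$ and give it the coefficient $\pm a$ with a uniform sign.

Under this prior, $\|\beta\|_\Sigma^2$ has mean $a^2s$ and variance at most $2a^4s\Lambda/m$. Hence $\|\beta\|_\Sigma^2=(1+o_P(1))a^2s$. This also justifies the restriction of the supremum.

**Step I: Locations cannot be identified.** For $j$ in block $i$, let $\pi_j$ be the posterior probability of $J_i=j$, given the data, all signs and all other locations. Let $\ell$ be the log likelihood ratio of the true location against an empty block. For any guess $\hat J_i$ and any $x$, a change of measure gives
$$\operatorname{pr}(\hat J_i=J_i)\le\operatorname{pr}(\ell>x)+e^x/m.$$

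Given $X$ and $J_i$, we have $\ell\sim N(D/2,D)$, where $D=a^2\|X^{J_i}\|^2/\sigma^2$ and $X^j$ is column $j$ of $X$. Except with probability exponentially small in $n$, $D/2\le(1-3\epsilon'/4)\log m$. Take $x=(1-\epsilon'/2)\log m$ and use $L=O(n)$. The success probability is then at most $e^{-cL}$ for some $c>0$ and all large $n$.

Applying this to the posterior mode in each block gives $E\sum_j\pi_j^2\le se^{-cL}$.

**Step II: The loss.** Let $\tilde\beta=\hat\beta\,1\{\|\hat\beta\|_\Sigma\le3a\sqrt s\}$. By conditioning in each block and the Cauchy–Schwarz inequality,
$$E|\tilde\beta^T\Sigma\beta|\le aE\sum_j\pi_j|(\Sigma\tilde\beta)_j|\le3a^2s\sqrt{\Lambda e^{-cL}}=o(a^2s).$$

If $\|\hat\beta\|_\Sigma\le3a\sqrt s$, the loss is at least $\|\beta\|_\Sigma^2-2|\tilde\beta^T\Sigma\beta|=(1-o_P(1))a^2s$. Otherwise the triangle inequality gives the same bound. These estimates are uniform over estimators, and $a^2s\sim(2-\epsilon/2)\sigma^2sL/n$. □
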